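# Forbidden inclusion probabilities in variational Bayes variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** The variational Bayes method of Ormerod, You and Müller keeps all regression coefficients in one Gaussian factor and reports the means of the inclusion indicators as posterior probabilities. We determine which values these probabilities can take. The answer depends only on the ratio $a$ of the prior variance of a coefficient to its sampling variance, and holds for every design, response and number of predictors. At a local maximum of the lower bound each probability is either negligible or at least $1/3-O(1/a)$. At a global maximum it is either exponentially small in $a$ or $1-O(a^{-1/2})$. We find both forbidden intervals exactly. We then show that, for models of size $o(\sqrt n)$, the optimal approximation is asymptotically a point mass at a most probable model, however small that model's posterior probability is. This remains true when the indicators are given an unrestricted joint factor. The bound of one third extends to robust, probit, logistic and Poisson regression.

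**Keywords and phrases:** Mean field variational Bayes, Bernoulli-Gaussian model, posterior inclusion probability, best subset selection.

## 1. Introduction

Bayesian variable selection returns a probability for each predictor, and so can report that the data leave the status of a variable undecided. Computing these probabilities requires a sum over $2^p$ models, and mean field variational Bayes (VB) is a widely used way to avoid that sum. Two factorizations are common. The first pairs each coefficient with its indicator and treats the pairs as independent [1, 16]. The second, studied by Ormerod, You and Müller [12], separates coefficients from indicators, which allows the coefficients a full covariance matrix.

For the second factorization and fixed $p$, [12] proved that the variational inclusion probabilities approach the true indicators exponentially fast in the sample size $n$. Fasano and Rebaudo [2] carried the method to probit regression. They found probabilities near zero or one in simulations where Markov chain Monte Carlo gave intermediate values, and pointed to the factorization over the indicators as a cause. This raises a question that does not involve a true model: *which numbers is the method able to report as inclusion probabilities?*

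We answer this question and work out its consequences.

(i) We find the exact interval that the probabilities avoid at local maxima of the lower bound. It tends to $(0,1/3)$ as the information in the data grows.

(ii) We find the exact interval that they avoid at global maxima. It tends to $(0,1)$, and is unchanged if the indicators are allowed to be dependent.

(iii) We show that the global maximizer performs Bayesian best subset selection, with explicit error bounds. Its Kullback-Leibler (KL) divergence from the posterior is, up to these errors, minus the logarithm of the largest posterior model probability.

(iv) We extend (i) to general smooth models whose approximation has a Gaussian factor and a Bernoulli factor.

None of these results needs a true model or a condition on the correlations between predictors, and $p$ may exceed $n$.

The closest earlier statement is Main Result 1 of [12], which describes the update of a probability that is assumed to be small already. Titsias and Lázaro-Gredilla [16] argued informally that separating coefficients from indicators gives a unimodal approximation to a multimodal posterior. Kappen and Gómez [7] found bistability in the one-predictor case of a related method that uses point estimates of the coefficients. Sheng, Wu and González-Sanz [15] proved mode collapse of global mean field optimizers for mixtures whose components are separated by half-spaces in two coordinates. Regression models need not be separated in that sense, because the narrow distribution of an included coefficient can lie in the middle of the wide distribution of an excluded one. The bounds of [15] also involve the optimal KL divergence, which we determine.

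For the paired factorization, contraction rates are given in [14, 5] and selection consistency in [6], under conditions on the design. Leading order accuracy of the fully factorized lower bound is studied in [10]. Second derivatives of the lower bound have been used to correct covariances [4] and to detect instability [3]. We know of no earlier determination of the range of a variational inclusion probability.

Section 2 sets up the approximation and examines a single predictor. Section 3 states the main results, Section 4 treats other models and Section 5 concludes. Derivations and proofs are in the appendices.

## 2. The model and its variational approximation

Let $\mathbf y\in\mathbb R^n$ and let $\mathbf X$ be an $n\times p$ matrix with columns $\mathbf X_j$. The Bernoulli-Gaussian model is

$$
\begin{gathered}
\mathbf y\mid\boldsymbol\beta,\sigma^2,\boldsymbol\gamma\sim N(\mathbf X\boldsymbol\Gamma\boldsymbol\beta,\sigma^2\mathbf I),\qquad \sigma^2\sim\text{Inverse-Gamma}(A,B),\\
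\beta_j\sim N(0,\sigma_\beta^2),\qquad \gamma_j\sim\text{Bernoulli}(\rho),
\end{gathered}\tag{1}
$$

with independent priors and $\boldsymbol\Gamma=\operatorname{diag}(\boldsymbol\gamma)$. Write $\lambda=\operatorname{logit}\rho$, $N=A+n/2$ and $|\boldsymbol\gamma|=\sum_j\gamma_j$. We consider the factorization labelled (C) in [12], together with a larger one:

(C) $\;q(\boldsymbol\beta)\,q(\sigma^2)\prod_{j=1}^p q(\gamma_j)$;

(D) $\;q(\boldsymbol\beta)\,q(\sigma^2)\,q(\boldsymbol\gamma)$, where $q(\boldsymbol\gamma)$ is any distribution on $\{0,1\}^p$.

In both cases the optimal $q(\boldsymbol\beta)$ has the form $N(\boldsymbol\mu,\boldsymbol\Sigma)$ and the optimal $q(\sigma^2)$ has the form Inverse-Gamma$(N,N/\tau)$, so that $\tau=\mathbb E_q\sigma^{-2}$. Denote the distribution of $\boldsymbol\gamma$ under $q$ by $\nu$, and the inclusion probabilities by $w_j=\nu(\gamma_j=1)$. The lower bound on $\log p(\mathbf y)$ is

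$$
\begin{aligned}
\mathcal L(\boldsymbol\mu,\boldsymbol\Sigma,\tau,\nu)={}&c+N\log\tau-B\tau-\tfrac\tau2\mathbb E_q\|\mathbf y-\mathbf X\boldsymbol\Gamma\boldsymbol\beta\|^2\\
&-\mathrm{KL}\{q(\boldsymbol\beta)\,\|\,p(\boldsymbol\beta)\}-\mathrm{KL}\{\nu\,\|\,p(\boldsymbol\gamma)\},
\end{aligned}\tag{2}
$$

where the constant $c$ is given in Appendix A.

Algorithm 1 of [12] works with (C) and maximizes (2) over $(\boldsymbol\mu,\boldsymbol\Sigma),\tau,w_1,\dots,w_p$ in turn. We call a fixed point *linearly stable* if the Jacobian of one cycle has spectral radius at most one there.

Our results are expressed through

$$
a_j=\tau\sigma_\beta^2\|\mathbf X_j\|^2\qquad\text{and}\qquad h_a(w)=H(w)-\tfrac12\log(1+aw),\tag{3}
$$

where $H(w)=-w\log w-(1-w)\log(1-w)$. For standardized predictors and the value $\sigma_\beta^2=10$ used in [12], $a_j$ is about $10n\tau$.

To see where one third comes from, take $p=1$, hold $\tau$ fixed and put $z^2=\tau(\mathbf X_1^T\mathbf y)^2/\|\mathbf X_1\|^2$. After maximizing over $q(\beta_1)$ the lower bound is, up to a constant,

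$$
h_a(w)+\lambda w+\frac{z^2}{2}\,\frac{aw^2}{1+aw}.
$$

As $a\to\infty$ with $w$ fixed, the stationarity equation becomes

$$
\operatorname{logit}w+\frac1{2w}=\lambda+\frac{z^2}2 .
$$

The left side decreases on $(0,1/3)$ and increases on $(1/3,1)$, so solutions below $1/3$ are minima. The exact inclusion probability has no such restriction and varies continuously with $z$. We will show that further predictors cannot shrink the interval found in the case $p=1$, $z=0$.

## 3. Theory

The two forbidden intervals are properties of $h_a$. Put $a_c=4+2\sqrt6\approx8.9$.

**Lemma 1** (Proof in Appendix B). *Let $a>a_c$.*

*(a) We have $h_a''>0$ exactly on $(w_-(a),w_+(a))$, where*

$$
w_\pm(a)=\frac{a-4\pm\sqrt{(a-4)^2-24}}{6a}.\tag{4}
$$

*(b) The least concave majorant of $h_a$ on $[0,1]$ exceeds $h_a$ exactly on an interval $(\ell(a),u(a))$, with $0<\ell\le w_-$ and $w_+\le u<1$.*

*(c) If $a\ge100$ then $\ell\le4\sqrt a\,e^{-a/2}$ and $1-u\le2/\sqrt a$. As $a\to\infty$,*

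$$
w_+=\tfrac13-O(a^{-1}),\qquad \ell\sim\sqrt a\,e^{-a/2},\qquad 1-u\sim\sqrt{e/a}.
$$

The points $\ell$ and $u$ come from the common tangent construction familiar from the theory of phase separation. Table 1 gives some values.

**Table 1.** *Endpoints of the forbidden intervals.*

| $a$ | $w_-$ | $w_+$ | $\ell$ | $u$ |
|---|---|---|---|---|
| $10^2$ | $2.1\times10^{-4}$ | 0.320 | $2\times10^{-21}$ | 0.820 |
| $10^3$ | $2.0\times10^{-6}$ | 0.332 | $2\times10^{-216}$ | 0.946 |
| $10^4$ | $2.0\times10^{-8}$ | 0.333 | $3\times10^{-2170}$ | 0.983 |

In what follows $a_j$ is evaluated at the value of $\tau$ of the solution under discussion.

**Main Result 1** (Proof in Appendix B.1). *Consider (C) with any $\mathbf X$, $\mathbf y$ and $\rho$. At every local maximizer of (2), and at every linearly stable fixed point of Algorithm 1, each $j$ with $a_j>a_c$ satisfies*

$$
w_j\le w_-(a_j)\qquad\text{or}\qquad w_j\ge w_+(a_j).
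$$

*In the first case,*

$$
\lambda-\tfrac12a_j\le\operatorname{logit}w_j\le\lambda-\tfrac12a_j+4.\tag{5}
$$

*Conversely, for every $a>a_c$ and $w\in(0,1)\setminus[w_-(a),w_+(a)]$ there are $\mathbf X,\mathbf y,\rho$ for which a strict local maximizer has $a_1=a$ and $w_1=w$.*

**Remark:** The exponent in (5) is the one obtained in [12] for variables outside the true model. It therefore applies to every excluded variable, whether or not the exclusion is correct, and it depends on the response only through $\tau$. The exact posterior is never this confident. For all data,

$$
\operatorname{logit}p(\gamma_j=1\mid\mathbf y,\sigma^2=1/\tau)\ge\lambda-\tfrac12\log(1+a_j),\tag{6}
$$

as shown in Appendix B.4.

**Main Result 2** (Proof in Appendix B.2). *Consider (C) or (D) with any $\mathbf X$ and $\mathbf y$, and any strictly positive prior $p(\boldsymbol\gamma)$. At every global maximizer of (2), each $j$ with $a_j>a_c$ satisfies*

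$$
w_j\le\ell(a_j)\qquad\text{or}\qquad w_j\ge u(a_j).
$$

*Conversely, for every $a>a_c$ and $w\in(0,1)\setminus[\ell(a),u(a)]$ there are $\mathbf X,\mathbf y,\rho$ for which the unique global maximizer has $a_1=a$ and $w_1=w$.*

**Remark:** Under (D) the factor $\nu$ could equal the exact posterior over models. The gap is thus caused by separating $\boldsymbol\beta$ from $\boldsymbol\gamma$, and allowing dependence among the indicators does not close it. For $a<a_c$ the construction in the proof produces every $w\in(0,1)$, so $a_c$ cannot be lowered.

We next identify the model that is selected. Let $\widehat q$ be a global maximizer, with parameters $\widehat\tau$ and $\widehat\nu$, and put $\widehat\gamma_j=I(w_j>1/2)$. Let $\boldsymbol\gamma^*$ be a model of highest posterior probability and put $\pi^*=p(\boldsymbol\gamma^*\mid\mathbf y)$. Let $\boldsymbol\beta_{\rm LS}$ be the minimum norm least squares estimate in the model $\boldsymbol\gamma^*$. With $a=\min_ja_j$, define

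$$
\Delta=\frac{3|\widehat{\boldsymbol\gamma}|}{\sqrt a}+pe^{-a/3},\qquad
\epsilon=\frac{|\boldsymbol\gamma^*|+\|\boldsymbol\beta_{\rm LS}\|^2/\sigma_\beta^2}{n}.
$$

**Main Result 3** (Proof in Appendix B.3). *In the setting of Main Result 2, suppose that $a\ge100$ and $\Delta,\epsilon\le1/2$. Then*

*(a) $\widehat\nu(\widehat{\boldsymbol\gamma})\ge1-\Delta$;*

*(b) $p(\widehat{\boldsymbol\gamma}\mid\mathbf y)\ge e^{-2\Delta-2\epsilon}\,\pi^*$;*

*(c) $-2\Delta\le\mathrm{KL}\{\widehat q\,\|\,p(\boldsymbol\beta,\sigma^2,\boldsymbol\gamma\mid\mathbf y)\}+\log\pi^*\le2\epsilon$;*

*(d) $\mathrm{KL}\{\widehat q(\boldsymbol\beta)\,\|\,p(\boldsymbol\beta\mid\mathbf y,\widehat{\boldsymbol\gamma},\sigma^2=1/\widehat\tau)\}\le\Delta\log a$.*

**Remark:** By (d), the variational means and standard errors are essentially those obtained by treating the selected model as known. This is the counterpart, for the global maximizer, of the step-shaped regularization paths observed in [12]. The order $|\widehat{\boldsymbol\gamma}|/\sqrt a$ in (a) and (b) is attained for an orthogonal design with known variance (Appendix B.3).

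The hypotheses can be checked without reference to $\widehat q$. Fix $A,B,\sigma_\beta^2$ and consider any sequence of data sets and model priors such that

(S1) $\|\mathbf y\|^2=O(n)$ and $\liminf_n\min_j\|\mathbf X_j\|^2/n>0$;

(S2) $\log p=o(n)$, and the prior probability of the empty model is at least $e^{-O(n)}$;

(S3) $\|\boldsymbol\beta_{\rm LS}\|^2=o(n)$, and some maximizer of $e^{|\boldsymbol\gamma|}p(\boldsymbol\gamma\mid\mathbf y)$ has size $s_n=o(\sqrt n)$.

Under (1), the model in (S3) is the posterior mode after $\lambda$ is increased by one.

**Corollary 1** (Proof in Appendix B.4). *Under (S1)–(S3), global maximizers for (C) or (D) satisfy*

$$
\widehat\nu(\widehat{\boldsymbol\gamma})\to1,\qquad
\frac{p(\widehat{\boldsymbol\gamma}\mid\mathbf y)}{\pi^*}\to1,\qquad
\mathrm{KL}\{\widehat q\,\|\,p(\cdot\mid\mathbf y)\}=-\log\pi^*+o(1).
$$

*The total variation distance between $\widehat\nu$ and $p(\boldsymbol\gamma\mid\mathbf y)$ is $1-\pi^*+o(1)$.*

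**Remark:** The approximation is therefore accurate if and only if the posterior concentrates on one model. As a selection rule it needs much less. If one model is more probable than each competitor by a fixed factor greater than one, then $\widehat\nu$ concentrates on that model, even if its posterior probability tends to zero.

The cost of reading the $w_j$ as probabilities can be measured by the logarithmic score. When $\sigma^2$ is known we hold $\tau=1/\sigma^2$ fixed. The forbidden intervals are then the same, because their proofs do not vary $\tau$.

**Corollary 2** (Proof in Appendix B.4). *Let $\sigma^2$ be known and draw $(\boldsymbol\beta,\boldsymbol\gamma,\mathbf y)$ from (1). There is a constant $a_0$, depending only on $\rho$, such that for every design with $a_j\ge a_0$ and every measurable choice of global maximizer,*

$$
\mathbb E\{-\gamma_j\log w_j-(1-\gamma_j)\log(1-w_j)\}\ge(1-\rho)\log(\sqrt{a_j}/2).
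$$

Reporting the prior probability $\rho$ has expected loss $H(\rho)\le\log2$. So, for a correctly specified model and enough data, the variational probabilities score worse than a rule that ignores the data.

## 4. Extension to other responses and priors

The local restriction does not need conjugacy. Consider any model with a real vector $\boldsymbol\beta$, a binary variable $z$ and further unknowns $\boldsymbol\vartheta$. Approximate its posterior by

$$
N(\boldsymbol\mu,\boldsymbol\Sigma)\times\text{Bernoulli}(w)\times q(\boldsymbol\vartheta),
$$

where $\boldsymbol\Sigma$ is either unrestricted or diagonal. For $z\in\{0,1\}$ put $L_z(\boldsymbol\beta)=\mathbb E_{q(\boldsymbol\vartheta)}\log p(\mathbf y,\boldsymbol\beta,z,\boldsymbol\vartheta)$. Assume that $L_z$ is four times continuously differentiable, and that it and these derivatives grow at most exponentially in $\|\boldsymbol\beta\|$. Fix $j$ and define

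$$
I_z=-\mathbb E_q\frac{\partial^2L_z}{\partial\beta_j^2},\qquad K_z=-\mathbb E_q\frac{\partial^4L_z}{\partial\beta_j^4}.
$$

**Main Result 4** (Proof in Appendix B.5). *At every local maximizer of the lower bound,*

$$
w(1-w)(I_1-I_0)^2\le2\{(1-w)I_0+wI_1\}^2+(1-w)K_0+wK_1.\tag{7}
$$

We give three applications, each with $z=\gamma_j$.

*Laplace errors and probit regression.* In Algorithm 3 of [12] and in the method of [2], $L_z$ is quadratic, so $K_0=K_1=0$. Then (7) says that $w_j\notin(w_-(a_j),w_+(a_j))$ whenever $a_j>a_c$. For probit regression $a_j=\sigma_\beta^2\|\mathbf X_j\|^2$. For Laplace errors $a_j=\tau\sigma_\beta^2\mathbf X_j^T\widetilde{\mathbf A}\mathbf X_j$, where $\widetilde{\mathbf A}$ is the diagonal matrix of observation weights in [12]. With the other factors fixed, the expected log-likelihood is a concave quadratic in $\boldsymbol\Gamma\boldsymbol\beta$. This is all that Result 1 of Appendix B uses, so global maximizers also avoid $(\ell(a_j),u(a_j))$.

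*Logistic and Poisson regression.* Use the exact likelihood, with linear predictors $\mathbf x_i^T\boldsymbol\Gamma\boldsymbol\beta$, cumulant function $b$, and the priors on $\boldsymbol\beta$ and $\boldsymbol\gamma$ from (1). Put

$$
a_j=\sigma_\beta^2\sum_ix_{ij}^2\,\mathbb E_q\{b''(\mathbf x_i^T\boldsymbol\Gamma\boldsymbol\beta)\mid\gamma_j=1\},\qquad k_j=\sigma_\beta^2\max_ix_{ij}^2.
$$

Then $I_0=\sigma_\beta^{-2}$, $I_1=\sigma_\beta^{-2}(1+a_j)$ and $K_0=0$. In both models $b^{(4)}\le b''$, so $K_1\le\sigma_\beta^{-4}k_ja_j$. For $a_j>a_c+k_j$, (7) gives the interval (4) with $a-4$ replaced by $a_j-4-k_j$ in the numerator. It tends to $(0,1/3)$ when $a_j/(1+k_j)\to\infty$.

*Continuous spike and slab priors.* Remove the mask from (1) and let $\beta_j\mid\gamma_j=z\sim N(0,v_z)$ with $v_0<v_1$, as in [9]. Now $I_z=\tau\|\mathbf X_j\|^2+1/v_z$ and $K_z=0$. If $a=I_0/I_1-1$ exceeds $a_c$, then $1-w_j$ avoids $(w_-(a),w_+(a))$. The forbidden interval is reflected, and tends to $(2/3,1)$ as $a\to\infty$.

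## 5. Conclusion

We have determined the values that variational inclusion probabilities can take when coefficients and indicators lie in separate factors. Under (S1)–(S3) the optimal approximation selects as well as the posterior mode does, and reports essentially no uncertainty about its selection. Its exponentially small exclusion probabilities come from the factorization and do not measure evidence.

Two limits of the theory should be noted. Main Results 2 and 3 concern global maximizers, which coordinate ascent need not find. Main Result 1 covers every stable limit of Algorithm 1, but not an unstable fixed point or a run that is stopped early. It would be useful to know the exact global interval for non-conjugate likelihoods and for heavy-tailed slabs.

## Appendix A: The profile lower bound

Put $c_N=\log\Gamma(N)+N-N\log N$. Direct evaluation gives (2) with

$$
c=c_N-\tfrac n2\log(2\pi)+A\log B-\log\Gamma(A).
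$$

The terms in $\mathbb E_q\log\sigma^2$ cancel because $q(\sigma^2)$ has shape $N$.

For a function $f$, the maximum over $q(\boldsymbol\beta)$ of $\mathbb E_qf-\mathrm{KL}\{q(\boldsymbol\beta)\|p(\boldsymbol\beta)\}$ is $\log\int e^{f(\boldsymbol\beta)}p(\boldsymbol\beta)\,d\boldsymbol\beta$. Any $q(\boldsymbol\beta)$ falls short of this by its KL divergence from the density proportional to $e^fp$. Maximizing (2) over $(\boldsymbol\mu,\boldsymbol\Sigma)$ therefore gives

$$
\mathcal L(\tau,\nu)=c+N\log\tau-\tau\left(B+\tfrac12\|\mathbf y\|^2\right)+\Phi-\mathrm{KL}\{\nu\,\|\,p(\boldsymbol\gamma)\},\tag{8}
$$

where

$$
\begin{gathered}
\Phi=\tfrac12\mathbf b^T\mathbf Q^{-1}\mathbf b-\tfrac12\log|\mathbf Q|,\\
\mathbf Q=\mathbf I+\tau\sigma_\beta^2\,\mathbb E_\nu(\boldsymbol\Gamma\mathbf X^T\mathbf X\boldsymbol\Gamma),\qquad
\mathbf b=\tau\sigma_\beta\,\mathbb E_\nu(\boldsymbol\Gamma)\mathbf X^T\mathbf y.
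\end{gathered}
$$

The function (8) is continuous, $\nu$ ranges over a compact set, and (2) is at most $c+N\log\tau-B\tau$. Hence global maximizers exist.

Write $F(\boldsymbol\gamma,\tau)$ for (8) when $\nu$ is the point mass $\delta_{\boldsymbol\gamma}$. This is a variational lower bound for a single model. Also, $\exp\{F(\boldsymbol\gamma,e^t)-c_N\}$ is the joint density of $\mathbf y$, $\boldsymbol\gamma$ and $t=-\log\sigma^2$. Thus

$$
F(\boldsymbol\gamma,\tau)\le\log p(\mathbf y,\boldsymbol\gamma)=-c_N+\log\int_{\mathbb R}e^{F(\boldsymbol\gamma,e^t)}dt.\tag{9}
$$

## Appendix B: Proofs

**Proof of Lemma 1:** Write $h=h_a$. Since

$$
h''(w)=-\frac1{w(1-w)}+\frac{a^2}{2(1+aw)^2},
$$

we have $h''>0$ if and only if $3a^2w^2-a(a-4)w+2<0$. This proves (a) and the expansion of $w_+$. It also gives $w_-w_+=2/(3a^2)$.

Let $\bar h$ be the least concave majorant. The set $O=\{\bar h>h\}$ is an open subset of $(0,1)$. On each of its components, $\bar h$ is the chord of $h$. The set $O$ contains $(w_-,w_+)$, where $h$ is strictly convex. Every component meets this interval, since otherwise $h$ would be concave on the component and would lie above its chord. So $O$ is a single interval $(\ell,u)$. Its endpoints are interior because $h'(0+)=\infty$ and $h'(1-)=-\infty$. This proves (b).

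Let $T$ be the affine function that agrees with $\bar h$ on $[\ell,u]$. Then $T\ge h$ on $[0,1]$, and $T$ is tangent to $h$ at both $\ell$ and $u$. The tangent to $H$ at $v$ is $w\mapsto-w\log v-(1-w)\log(1-v)$, and the convex function $h-H$ lies above its tangents. Using tangency at $\ell$ and at $u$ respectively,

$$
0\le T(0)\le-\log(1-\ell),\qquad 0\le T(1)-h(1)\le-\log u.\tag{10}
$$

Since $h\le T$, it follows that

$$
h(w)-w\,h(1)\le-w\log u-(1-w)\log(1-\ell),\qquad0\le w\le1.\tag{11}
$$

Evaluating at zero the tangent at $u$, and computing the slope at $\ell$, gives

$$
\begin{aligned}
1-u&=(1+au)^{-1/2}\exp\left\{\frac{au}{2(1+au)}-T(0)\right\},\\
\operatorname{logit}\ell&=T(0)-T(1)-\frac a{2(1+a\ell)}.
\end{aligned}\tag{12}
$$

Let $a\ge100$. Then $u\ge w_+\ge0.3$, so (12) gives $1-u\le\sqrt{e/31}<0.3$. Applying (12) again, $1-u\le\sqrt{e/(0.7a)}\le2/\sqrt a$. Also $\ell\le w_-=2/(3a^2w_+)\le2.3/a^2$. By (10) and (12),

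$$
\log\ell\le\tfrac12\log(1+a)-\tfrac12a+\tfrac12a^2\ell,
$$

so $\ell\le4\sqrt a\,e^{-a/2}$. As $a\to\infty$ these bounds and (10) give $T(0)\to0$, $T(1)-h(1)\to0$ and $a^2\ell\to0$. The remaining limits follow from (12). □

The next result reduces the general problem to the function $h_a$.

**Result 1.** *Fix $\tau$ and $j$. Let $\nu_0$ and $\nu_1$ be distributions supported on $\{\gamma_j=0\}$ and $\{\gamma_j=1\}$, and put $\nu_w=(1-w)\nu_0+w\nu_1$. Then $\mathcal L(\tau,\nu_w)-h_{a_j}(w)$ is a smooth convex function of $w\in[0,1]$.*

**Proof of Result 1:** The supports are disjoint, so $-\mathrm{KL}\{\nu_w\|p(\boldsymbol\gamma)\}-H(w)$ is affine in $w$. Both $\mathbf b$ and $\mathbf Q$ are affine in $w$, and $\mathbf Q\succeq\mathbf I$, which gives smoothness. The function

$$
\mathbf b^T\mathbf Q^{-1}\mathbf b=\sup_{\mathbf x}\,(2\mathbf b^T\mathbf x-\mathbf x^T\mathbf Q\mathbf x)
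$$

is a supremum of affine functions of $w$ and so is convex.

Next, $Q_{jj}=1+a_jw$. Hence $|\mathbf Q|=(1+a_jw)|\mathbf S|$, where $\mathbf S$ is the Schur complement of $Q_{jj}$, with $|\mathbf S|=1$ if $p=1$. The identity

$$
\mathbf x_{-j}^T\mathbf S\,\mathbf x_{-j}=\min_{x_j}\mathbf x^T\mathbf Q\mathbf x
$$

shows that $\mathbf S$ is concave in $w$ for the positive semidefinite order. The log determinant is increasing and concave for that order, so $-\log|\mathbf S|$ is convex in $w$. Substituting into (8) proves the result. □

### B.1. Proof of Main Result 1

The following is the classical energy argument for Gauss-Seidel iterations [13]; see also [8].

**Result 2.** *Under (C), local maximizers of (2) and linearly stable fixed points of Algorithm 1 are interior stationary points with negative semidefinite Hessian.*

**Proof of Result 2:** As a function of $w_j$ alone, (2) is $H(w_j)$ plus an affine function. Points of either kind therefore have $0<w_j<1$ and are stationary. This settles the case of local maximizers.

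At a fixed point write minus the Hessian as $\mathbf M=\mathbf D+\mathbf E+\mathbf E^T$. Here $\mathbf D$ is block diagonal and $\mathbf E$ is strictly block lower triangular, with blocks in the order of updating. By (2), $\mathbf D$ is positive definite. Differentiating the update equations shows that one cycle has Jacobian $\mathbf J=-(\mathbf D+\mathbf E)^{-1}\mathbf E^T$.

Put $V(\mathbf x)=\mathbf x^T\mathbf M\mathbf x$ and $\mathbf d=\mathbf x-\mathbf J\mathbf x$. Then $\mathbf M\mathbf x=(\mathbf D+\mathbf E)\mathbf d$, and hence

$$
V(\mathbf J\mathbf x)=V(\mathbf x)-\mathbf d^T\mathbf D\mathbf d.
$$

With $\mathbf M^+$ the pseudoinverse, $|V(\mathbf x)|\le\|\mathbf M^+\|\,\|\mathbf M\mathbf x\|^2\le C\,\mathbf d^T\mathbf D\mathbf d$ for some $C>0$ not depending on $\mathbf x$. So $V(\mathbf x)<0$ implies $V(\mathbf J^k\mathbf x)\le(1+1/C)^kV(\mathbf x)$ for all $k$. This forces the spectral radius of $\mathbf J$ to exceed one. □

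At such a point fix $\tau$ and $\mathbf w_{-j}$, write $a=a_j$, and regard (8) as a function of the $j$th probability:

$$
f(w)=\Phi(w)+\lambda w+H(w)+\text{constant}.
$$

This is the restriction of (2) to a smooth curve through the point. By Result 2, $f'(w_j)=0$ and $f''(w_j)\le0$. By Result 1, $h_a''(w_j)\le f''(w_j)\le0$. Lemma 1(a) now gives the dichotomy.

To prove (5), place coordinate $j$ first. Under (C),

$$
\mathbf Q=\begin{pmatrix}1+aw&w\mathbf v^T\\ w\mathbf v&\mathbf Q_0\end{pmatrix},\qquad
\mathbf b=\begin{pmatrix}wb_1\\ \mathbf b_0\end{pmatrix},
$$

where $\mathbf v,\mathbf Q_0,b_1,\mathbf b_0$ do not depend on $w$. Block inversion gives

$$
\Phi(w)=\text{constant}+\frac{\zeta w^2}{2D(w)}-\tfrac12\log D(w),
$$

with $\zeta=(b_1-\mathbf v^T\mathbf Q_0^{-1}\mathbf b_0)^2$ and $D(w)=1+aw-w^2\mathbf v^T\mathbf Q_0^{-1}\mathbf v$. Since $D>0$ on $[0,1]$, we can write $D(w)=(1+\alpha w)(1-\kappa w)$ with $0\le\kappa<1$ and $\alpha=a+\kappa$. Then $\Phi'(0)=-a/2$, and partial fractions give

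$$
\Phi''(w)=\frac{\zeta}{\alpha+\kappa}\left\{\frac\alpha{(1+\alpha w)^3}+\frac\kappa{(1-\kappa w)^3}\right\}+\frac{\alpha^2}{2(1+\alpha w)^2}+\frac{\kappa^2}{2(1-\kappa w)^2}.
$$

Thus $(1+\alpha w)^3\Phi''(w)$ is positive and nondecreasing. At $w=w_j$ we have $\operatorname{logit}w=\lambda+\Phi'(w)$ and $\Phi''(w)\le1/\{w(1-w)\}$. Therefore

$$
\begin{aligned}
0\le\operatorname{logit}w-\lambda+\frac a2=\int_0^w\Phi''(x)\,dx
&\le(1+\alpha w)^3\Phi''(w)\int_0^w\frac{dx}{(1+\alpha x)^3}\\
&\le\frac{(1+\alpha w)(1+\alpha w/2)}{1-w}.
\end{aligned}
$$

If $w\le w_-$ then $w\le\sqrt{w_-w_+}=\sqrt{2/3}/a$. As $a>a_c$, this gives $w<0.1$ and $\alpha w<1$. The last bound is then less than 4, which proves (5).

For the converse, fix $a$ and $w_0$ with $h_a''(w_0)<0$, and put $k=aw_0/\{2(1+aw_0)\}$. Take $p=1$ and $n$ large, and choose

$$
\|\mathbf X_1\|^2=a/\sigma_\beta^2,\qquad\mathbf X_1^T\mathbf y=0,\qquad B+\tfrac12\|\mathbf y\|^2=N-k,\qquad\lambda=-h_a'(w_0).
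$$

With $\tau=e^t$ and $\psi(t)=e^t-1-t$, the function (8) equals a constant plus

$$
-N\psi(t)+R(t,w),\qquad\text{where}\quad R(t,w)=ke^t+h_{ae^t}(w)+\lambda w.\tag{13}
$$

The point $(0,w_0)$ is stationary, and $R$ does not depend on $n$. Choose a closed rectangle $\mathcal U$ centred at this point on which $\partial^2R/\partial w^2<0$. For large $n$ the Hessian of (13) is negative definite throughout $\mathcal U$. So $(0,w_0)$ is the unique maximizer in $\mathcal U$, and it has $a_1=a$. □

### B.2. Proof of Main Result 2

We may assume that $0<w_j<1$. Let $\nu_0$ and $\nu_1$ be the conditional distributions of $\widehat\nu$ given $\gamma_j=0$ and $\gamma_j=1$. Every $\nu_w$ is admissible, under (C) as well as (D). By Result 1, $\mathcal L(\widehat\tau,\nu_w)=C(w)+h_{a_j}(w)$ with $C$ convex. Optimality and convexity give, for all $w\in[0,1]$,

$$
h_{a_j}(w)\le h_{a_j}(w_j)+C(w_j)-C(w)\le h_{a_j}(w_j)-C'(w_j)(w-w_j).
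$$

So $h_{a_j}$ has an affine majorant that touches it at $w_j$. By Lemma 1(b), $w_j\notin(\ell(a_j),u(a_j))$.

For the converse let $w_0\in(0,1)\setminus[\ell,u]$ and use the data leading to (13). Near $w_0$ the function $h_a$ is strictly concave and equals its concave majorant. Hence $w_0$ is the unique maximizer of $R(0,\cdot)$. Any global maximizer $(t_n,w_n)$ of (13) satisfies

$$
0\le N\psi(t_n)\le R(t_n,w_n)-R(0,w_0)\le\tfrac12e^{t_n}+O(1).
$$

This forces $t_n\to0$. Every limit point of $w_n$ then maximizes $R(0,\cdot)$, so $w_n\to w_0$. For large $n$ the point $(t_n,w_n)$ lies in $\mathcal U$ and therefore equals $(0,w_0)$. □

### B.3. Proof of Main Result 3

We first bound what can be gained by spreading $\nu$ over several models.

**Result 3.** *If $a_j>a_c$ for all $j$, then every distribution $\nu$ satisfies*

$$
\mathcal L(\tau,\nu)\le\mathbb E_\nu F(\boldsymbol\gamma,\tau)-\sum_{j=1}^p\big[w_j\log u(a_j)+(1-w_j)\log\{1-\ell(a_j)\}\big].
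$$

**Proof of Result 3:** We prove by induction on $k$ that, if $\gamma_{k+1},\dots,\gamma_p$ are constant under $\nu$, the inequality holds with the sum restricted to $j\le k$. For $k=0$ it is an identity. If $\gamma_k$ is also constant, the step only adds a nonnegative term to the right side. Otherwise condition on $\gamma_k$. Since $h_{a_k}(0)=0$, Result 1 gives

$$
\mathcal L(\tau,\nu)\le(1-w_k)\mathcal L(\tau,\nu_0)+w_k\mathcal L(\tau,\nu_1)+h_{a_k}(w_k)-w_kh_{a_k}(1).
$$

Bound the last two terms by (11), and apply the induction hypothesis to $\nu_0$ and $\nu_1$. The bound in that hypothesis is affine in the distribution, so the two bounds average to the required one. □

We also need the loss from separating $\boldsymbol\beta$ and $\sigma^2$ within a single model.

**Result 4.** *If $\epsilon\le1/2$ then $\max_\tau F(\boldsymbol\gamma^*,\tau)\ge\log p(\mathbf y,\boldsymbol\gamma^*)-2\epsilon$.*

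**Proof of Result 4:** Let $d_i$ be the nonzero eigenvalues of $\sigma_\beta^2\mathbf X_{\boldsymbol\gamma^*}\mathbf X_{\boldsymbol\gamma^*}^T$, of which there are at most $|\boldsymbol\gamma^*|$. Let $z_i$ be the coordinates of $\mathbf y$ along corresponding orthonormal eigenvectors. Put $m=\sum_iz_i^2/d_i$, so that $m=\|\boldsymbol\beta_{\rm LS}\|^2/\sigma_\beta^2$. Put $B^*=B+\mathrm{RSS}/2$, where RSS is the residual sum of squares of $\boldsymbol\gamma^*$. From (8),

$$
F(\boldsymbol\gamma^*,e^t)=\text{constant}+Nt-B^*e^t-r_1(t)-r_2(t),
$$

where

$$
r_1(t)=\tfrac12\sum_i\log(1+d_ie^t),\qquad r_2(t)=\tfrac12\sum_i\frac{z_i^2}{d_i}\operatorname{expit}(t+\log d_i).
$$

Here $\operatorname{expit}=\operatorname{logit}^{-1}$. The function $r_1$ is convex with $0\le r_1'\le|\boldsymbol\gamma^*|/2$. Also $0\le r_2'\le m/8$ and $|r_2''|\le m/8$. Hence

$$
|r_2(t+x)-r_2(t)-xr_2'(t)|\le\tfrac m8\min(x^2/2,|x|)\le\tfrac m4\psi(x).
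$$

The last step uses $\psi(x)\ge x^2/(2+|x|)$. This is clear for $x\ge0$, and for $x<0$ it is equivalent to $\tanh(|x|/2)\le|x|/2$.

Let $t_0$ maximize $F(\boldsymbol\gamma^*,e^t)$. Then $B^*e^{t_0}=N-r_1'(t_0)-r_2'(t_0)$. With $N'=N-n\epsilon/2$ we obtain

$$
F(\boldsymbol\gamma^*,e^{t_0+x})-F(\boldsymbol\gamma^*,e^{t_0})\le-\left(B^*e^{t_0}-\tfrac m4\right)\psi(x)\le-N'\psi(x).
$$

Since $\int e^{-N'\psi(x)}dx=e^{c_{N'}}$, (9) gives

$$
\log p(\mathbf y,\boldsymbol\gamma^*)\le F(\boldsymbol\gamma^*,e^{t_0})+c_{N'}-c_N.
$$

The standard digamma bound gives $dc_x/dx=\Gamma'(x)/\Gamma(x)-\log x\ge-1/x$. So $c_{N'}-c_N\le\log(N/N')\le-\log(1-\epsilon)\le2\epsilon$. □

Now let $a\ge100$ and let $\widehat{\mathcal L}$ be the maximum of (2). Lemma 1(c) gives, for every $j$,

$$
\ell(a_j)\le a^{-1}e^{-a/3},\qquad1-u(a_j)\le2/\sqrt a,\qquad-\log u(a_j)\le2.5/\sqrt a.\tag{14}
$$

By Main Result 2, $w_j\ge u(a_j)$ when $\widehat\gamma_j=1$, and $w_j\le\ell(a_j)$ otherwise. A union bound proves (a).

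By (14), the correction term in Result 3 is at most $2.5|\widehat{\boldsymbol\gamma}|/\sqrt a+3pa^{-1}e^{-a/3}$. Hence, with no restriction on the size of $\Delta$,

$$
\widehat{\mathcal L}\le\mathbb E_{\widehat\nu}F(\boldsymbol\gamma,\widehat\tau)+\Delta.\tag{15}
$$

Point masses are admissible, so $\widehat{\mathcal L}-F(\boldsymbol\gamma,\widehat\tau)\ge0$ for every $\boldsymbol\gamma$. By (15) the mean of this quantity under $\widehat\nu$ is at most $\Delta$, and by (a) we have $\widehat\nu(\widehat{\boldsymbol\gamma})\ge1/2$. Its value at $\widehat{\boldsymbol\gamma}$ is therefore at most $2\Delta$. Combining this with Result 4 and (9),

$$
\log p(\mathbf y,\boldsymbol\gamma^*)-2\epsilon\le\widehat{\mathcal L}\le\log p(\mathbf y,\widehat{\boldsymbol\gamma})+2\Delta\le\log p(\mathbf y,\boldsymbol\gamma^*)+2\Delta.
$$

This proves (b). It also proves (c), because the divergence in (c) equals $\log p(\mathbf y)-\widehat{\mathcal L}$.

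For (d) put $U(\boldsymbol\gamma)=\mathcal L(\widehat{\boldsymbol\mu},\widehat{\boldsymbol\Sigma},\widehat\tau,\delta_{\boldsymbol\gamma})$. The quantity $\widehat{\mathcal L}-U(\boldsymbol\gamma)$ is nonnegative. By (2), its mean under $\widehat\nu$ is the entropy of $\widehat\nu$, which is at most $\sum_jH(w_j)$. From (14) and $H(x)\le x\log(e/x)$,

$$
\sum_jH(w_j)\le|\widehat{\boldsymbol\gamma}|\,H(2/\sqrt a)+p\,H(a^{-1}e^{-a/3})\le\tfrac12\Delta\log a.
$$

As before, it follows that $\widehat{\mathcal L}-U(\widehat{\boldsymbol\gamma})\le\Delta\log a$. By Appendix A the divergence in (d) equals $F(\widehat{\boldsymbol\gamma},\widehat\tau)-U(\widehat{\boldsymbol\gamma})$. Since $F(\widehat{\boldsymbol\gamma},\widehat\tau)\le\widehat{\mathcal L}$, (d) follows. □

To see that the order of the error is attained, let $\sigma^2$ be known. Take orthogonal columns with $a_j=a$ and $\mathbf X^T\mathbf y=\mathbf 0$, and set $\lambda=T(0)-T(1)$ with $T$ as in the proof of Lemma 1. Under (C) the profile bound is a constant plus $\sum_j\{h_a(w_j)+\lambda w_j\}$. So $\mathbf w=(u,\dots,u)$ is a global maximizer, with $|\widehat{\boldsymbol\gamma}|=p$ and $\widehat\nu(\widehat{\boldsymbol\gamma})=u^p$. Under the exact posterior the indicators are independent with log odds $\lambda+h_a(1)$. Tangency at $u$ gives $T(1)-h_a(1)=-\log u+O\{(1-u)^2\}$, so these log odds are $-(1+o(1))\sqrt{e/a}$ as $a\to\infty$. Both $\widehat\nu(\widehat{\boldsymbol\gamma})$ and $p(\widehat{\boldsymbol\gamma}\mid\mathbf y)/\pi^*$ therefore have the form $\exp\{-(1+o(1))\,|\widehat{\boldsymbol\gamma}|\sqrt{e/a}\}$.

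### B.4. Proofs of the corollaries

**Proof of Corollary 1:** Put $\tau_0=N/(B+\|\mathbf y\|^2/2)$. By (2) and comparison with the empty model,

$$
c+N\log\widehat\tau\ge\widehat{\mathcal L}\ge F(\mathbf 0,\tau_0)=c+N\log\tau_0-N+\log p(\boldsymbol\gamma=\mathbf 0).
$$

By (S1) and (S2), $\widehat\tau$ and $a/n$ are bounded away from zero, and so $pe^{-a/3}\to0$.

The definition of $s_n$ gives, for every $\boldsymbol\gamma$,

$$
\log p(\mathbf y,\boldsymbol\gamma)+|\boldsymbol\gamma|\le\log p(\mathbf y,\boldsymbol\gamma^*)+s_n.
$$

Taking $\boldsymbol\gamma=\boldsymbol\gamma^*$ shows that $|\boldsymbol\gamma^*|\le s_n$, so $\epsilon\to0$. Now average the inequality over $\widehat\nu$ and use (9), (15) and Result 4. For large $n$ this gives

$$
\mathbb E_{\widehat\nu}|\boldsymbol\gamma|\le s_n+\Delta+2\epsilon.
$$

For $a\ge100$ the left side is at least $0.8|\widehat{\boldsymbol\gamma}|$, while $\Delta\le0.3|\widehat{\boldsymbol\gamma}|+pe^{-a/3}$. Thus $|\widehat{\boldsymbol\gamma}|\le2s_n+o(1)$ and $\Delta\to0$. Main Result 3 gives the three limits. The last claim follows because $\widehat\nu$ is within $\Delta$ of $\delta_{\widehat{\boldsymbol\gamma}}$ in total variation. □

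**Proof of (6) and Corollary 2:** Fix $\boldsymbol\gamma_{-j}$ and $\sigma^2=1/\tau$. Given $\gamma_j=z$ we have $\mathbf y\sim N(\mathbf 0,\mathbf V_z)$, where $\mathbf V_0\succeq\tau^{-1}\mathbf I$ and $\mathbf V_1=\mathbf V_0+\sigma_\beta^2\mathbf X_j\mathbf X_j^T$. Then $|\mathbf V_1|/|\mathbf V_0|\le1+a_j$ and $\mathbf V_1^{-1}\preceq\mathbf V_0^{-1}$. So the ratio of the two densities is at least $(1+a_j)^{-1/2}$. Averaging over the prior of $\boldsymbol\gamma_{-j}$ proves (6).

Put $\pi_j=p(\gamma_j=1\mid\mathbf y)$ and let $a_j\ge100$. If $w_j\ge u(a_j)$, the expected loss given $\mathbf y$ is at least $(1-\pi_j)\log(\sqrt{a_j}/2)$. If $w_j\le\ell(a_j)$, then by Lemma 1(c) and (6) it is at least

$$
\frac{\pi_ja_j}{3}\ge(1-\pi_j)\frac{e^\lambda a_j}{3\sqrt{1+a_j}}.
$$

This exceeds the first bound once $a_j$ is large enough in terms of $\rho$. Taking expectations and using $\mathbb E(1-\pi_j)=1-\rho$ completes the proof. □

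### B.5. Proof of Main Result 4

As in Result 2, $0<w<1$. Replace $\boldsymbol\Sigma$ by $\boldsymbol\Sigma+v\mathbf e_j\mathbf e_j^T$, which is admissible for small $|v|$. Let $g_z(v)$ be the expectation of $L_z$ under the perturbed Gaussian. The derivative of the Gaussian density in $v$ is half its second derivative in $\beta_j$, an identity also used in [11]. The growth condition justifies integration by parts, which gives $g_z'(0)=-I_z/2$ and $g_z''(0)=-K_z/4$.

With $P=(\boldsymbol\Sigma^{-1})_{jj}$, the lower bound equals a constant plus

$$
(1-w)g_0(v)+wg_1(v)+\tfrac12\log(1+Pv)+H(w).
$$

Stationarity in $v$ at zero gives $P=(1-w)I_0+wI_1$. Minus the Hessian in $(v,w)$ is

$$
\begin{pmatrix}\frac12P^2+\frac14\{(1-w)K_0+wK_1\}&\frac12(I_1-I_0)\\[3pt]\frac12(I_1-I_0)&\{w(1-w)\}^{-1}\end{pmatrix}.
$$

At a local maximizer its determinant is nonnegative, and this is (7). □
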